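# Minimax and Bayes Optimal Portfolio Choice without a Return Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Kato (2026) constructs a portfolio rule whose expected utility regret is asymptotically both minimax and Bayes optimal when a regular parametric return model is known. This study removes the model. Returns are independent draws from an arbitrary distribution on a compact set, the number of assets is fixed, and utility is smooth with positive derivative. We prove three results.

First, take any compact feasible set and any prior with a square-integrable score and almost surely nonsingular second moments, such as a Dirichlet process. The Bayes regret is $C_H/n+o(1/n)$, where $C_H$ is half the mean score of the prior in the direction of the oracle's utility. Maximizing sample utility attains it.

Second, suppose that utility has negative second derivative, the feasible set is a finite union of convex classes, and a zero return is possible. Then one rule attains all these Bayes constants and is also asymptotically minimax, including the leading constant, over all return distributions.

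Third, even with one convex class, this minimax constant can be arbitrarily close to twice an upper bound on the Bayes constant of every fixed prior. In the parametric theory, it is the supremum of the Bayes constants.

## 1 Introduction

This study asks how an investor should choose a portfolio from $n$ past returns when no model for those returns is available. We judge a choice by its expected utility regret, the utility forgone relative to an investor who knows the return distribution.

Kato (2026) shows that a single rule can be asymptotically optimal for this loss both in the worst case and under every prior with a continuous density. That rule is built from a correctly specified finite-dimensional likelihood. Its analysis also needs interior optimizers in every portfolio class and rank conditions wherever classes tie. In practice the likelihood is unknown, constraints bind, and classes overlap. Investors therefore often maximize average utility over the sample, as in Brandt, Santa-Clara and Valkanov (2009) and in the empirical part of Kato's paper. The parametric theory does not say whether that practice is optimal, or whether the two criteria remain compatible once every distribution is possible.

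### 1.1 Contributions

Throughout, returns are independent, identically distributed and bounded, the number of assets is fixed, and utility is smooth with $U'>0$.

Our first contribution is the exact nonparametric Bayes constant. Let the prior $H$ be smooth in the sense of Definition 2.1, with score $\beta_P$ at the distribution $P$. Let $u_{w_P}$ be the oracle's utility as a function of the return. For every compact feasible set, $n$ times the Bayes regret converges to
$$C_H=\frac12\int\beta_P(u_{w_P})\,dH(P),$$
and the maximizer of sample utility attains this limit (Theorem 6.1). No convexity, curvature or margin condition is imposed. One expectation takes the place of both the surface integrals over ties and the Hessian traces of the parametric formula. For a Dirichlet process with mass $a$ and mean $P_0$, the constant is $a/2$ times the average fall in the oracle portfolio's expected utility when $P$ is replaced by $P_0$.

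Our second contribution is simultaneous optimality without a model. Suppose in addition that $U''<0$, the zero return is possible, and the feasible set is a finite union of convex classes. The classes may overlap, and their constraints may bind. We construct one rule that is asymptotically minimax over all distributions and Bayes optimal for every prior with a continuous density relative to a smooth prior (Theorems 5.2 and 6.2). A preliminary sample decides between maximizing sample utility and calling a minimax linear program. The substance of the result is that the program can be called often enough to protect the worst case, yet so rarely that no Bayes constant changes.

Our third contribution shows that the model-free problem is harder than the pointwise asymptotics suggest. With one convex class, sample utility maximization need not be minimax (Example 7.1). Moreover, the minimax constant can exceed the Bayes constant of every fixed prior, parametric or not, by a factor arbitrarily close to two (Theorem 7.2). Rare returns are responsible for both effects.

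We evaluate the minimax constant in closed form when there are two classes that can tie. In general we prove that it is attained without evaluating it, and we make no claim of computational efficiency.

### 1.2 Related Literature

**Portfolio choice as a decision problem.** Kan and Zhou (2007) compute utility losses of estimated mean–variance portfolios. The closest work is Kato (2026), from which we take the question, the representation by portfolio classes, and the use of a preliminary sample. Our results do not cover priors concentrated on a lower-dimensional return model, for which that paper's constants can be smaller. The two-action constant $\kappa$ below is familiar from treatment choice (Hirano and Porter, 2009).

**Optimality of empirical optimization.** Duchi and Ruan (2021) give local minimax bounds at regular solutions of stochastic programs. Lam (2021) shows that smooth modifications of empirical optimization cannot improve it to first order. Yang and Yuan (2026) study local minimax regret for linear objectives and show that sample averaging attains the sharp constant at smooth instances. These results are local to an instance. Our criteria range over all distributions, including those at which the optimizer jumps.

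**Nonparametric priors.** The Dirichlet process is due to Ferguson (1973). Bariletto and Ho (2024) use it to construct robust decisions. Ye (2026) uses it for policy learning and proves minimax rates. We use priors to evaluate rules and obtain exact constants. Definition 2.1 is differentiability of a measure in Fomin's sense (Bogachev, 2010), taken along exponential tilts.

**In-sample optimism.** In quadratic problems, the gap between in-sample and out-of-sample performance divides equally into optimism and regret (Akaike, 1973; Paulsen and Söhl, 2020). We prove this equal division, on average over the prior, without a quadratic expansion.

**Techniques.** Proposition 3.1 is an infinite-dimensional form of the integration by parts in Diaconis and Ylvisaker (1979) and Gill and Levit (1995). Proposition 3.2 is related to isolation arguments in smoothed analysis (Beier and Vöcking, 2006). We use the stability argument of Gonen and Shalev-Shwartz (2018) and the normal map of Robinson (1992). Mendelson (2008) connects unique optimizers with fast rates. The effect of rare outcomes on minimax constants is known from multinomial prediction (Braess and Sauer, 2004).

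Section 2 gives the setup and Section 3 the basic bounds. Section 4 defines the rule, and Sections 5 and 6 prove its optimality. Section 7 compares the results with the parametric theory. Longer proofs are in the appendices.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\mu\phi=\int\phi\,d\mu$, $\phi\cdot\mu$ for the measure with density $\phi$ relative to $\mu$, and $\delta_x$ for a point mass. The standard normal distribution function is $\Phi$, and $\kappa=\sup_{t\ge0}t\Phi(-t)$.

Let $\mathbb S^q$ be the $L^2$ Sobolev space of order $q$ on $\mathbb R^K$, with dual $\mathbb S^{-q}$. For $q\ge K$, it embeds in a space of bounded Hölder functions. The norm of $\mathbb S^{-K}$ is $\|\cdot\|$. It metrizes weak convergence of probability measures on a compact set.

Positive constants $c$ and $C$ may change from line to line. They may depend on the decision problem and on a prior under discussion, but not on $n$.

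## 2 Setup

### 2.1 Returns and Portfolios

Let $\mathcal X\subset\mathbb R^K$ be compact, and let $\mathcal P$ be the set of all probability measures on $\mathcal X$, with the weak topology. The returns $R_1,\dots,R_n$ are independent draws from an unknown $P\in\mathcal P$. Their empirical distribution is $\mathbb P_n$. Put $\Sigma_P=P[xx^\top]$ and $\mathcal P_\lambda=\{P:\Sigma_P\succeq\lambda I\}$.

The feasible set $\mathcal W\subset\mathbb R^K$ is nonempty and compact. With initial wealth $x_0$, the *payoff* of a portfolio $w$ is $u_w(x)=U(x_0+w^\top x)$. The next assumption is maintained throughout.

**Assumption 2.1 (Smooth utility).** The function $U$ is infinitely differentiable near a compact interval $J$ that contains every attainable wealth, and $U'>0$ on $J$.

We add a constant so that $U\ge0$ on $J$, and extend $U$ smoothly to $\mathbb R$. Smooth functions of $x$ are tacitly multiplied by a fixed smooth cutoff equal to one near $\mathcal X$. Then $w\mapsto u_w$ is smooth into every $\mathbb S^q$. We denote by $\ell$ its Lipschitz constant from $\mathcal W$ into $\mathbb S^K$.

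### 2.2 Expected Utility Regret

For a finite measure $\mu$, let $f(\mu)=\max_{w\in\mathcal W}\mu u_w$. Let $\mathcal A(\mu)$ be the set of maximizers and $w_\mu$ its lexicographically smallest element. A rule $\widetilde w_n$ is a measurable, possibly randomized, function of the sample with values in $\mathcal W$. Regret and expected regret are
$$r_P(w)=f(P)-Pu_w,\qquad \mathcal R_n(\widetilde w,P)=\mathbb E_P[r_P(\widetilde w_n)].$$
The *empirical rule* is $\widehat w_n=w_{\mathbb P_n}$. We abbreviate its expected regret to $\mathcal R_n(P)$.

### 2.3 Uncertainty

With infima over all rules, the minimax value and the Bayes value for a prior $H$ on $\mathcal P$ are
$$\mathcal V_n=\inf_{\widetilde w}\sup_{P\in\mathcal P}\mathcal R_n(\widetilde w,P),\qquad \mathcal V_n^H=\inf_{\widetilde w}\int\mathcal R_n(\widetilde w,P)\,dH(P).$$
Some restriction on $H$ is needed, because a point mass has Bayes value zero. Since $\mathcal P$ generally carries no Lebesgue measure, we express smoothness through the tilts $T_\phi P=e^\phi\cdot P/Pe^\phi$. These satisfy $T_\phi T_\psi=T_{\phi+\psi}$.

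**Definition 2.1 (Smooth prior).** A prior $H$ is *smooth* if $\Sigma_P\succ0$ almost surely and the following holds for some $q\ge K$. There is a Borel map $P\mapsto\beta_P\in\mathbb S^{-q}$, called the score, whose norm is square integrable under $H$, such that
$$\int g(T_\phi P)\,dH-\int g\,dH=\int_0^1\!\!\int g(T_{t\phi}P)\,\beta_P(\phi)\,dH\,dt \tag{2.1}$$
for every $\phi\in\mathbb S^q$ and every bounded Borel $g$. We write $\mathfrak H$ for the set of priors that have a continuous density relative to some smooth prior.

By (2.1) and separability, $\beta_P$ almost surely vanishes on all functions that are constant on $\mathcal X$. The normalization and extension of $U$ therefore do not matter. Appendix A verifies the following examples.

**Example (Dirichlet processes).** The Dirichlet process with mass $a>0$ and mean $P_0$, where $\Sigma_{P_0}\succ0$, is smooth with $\beta_P=a(P-P_0)$. In particular, if $\mathcal X$ is finite and spans $\mathbb R^K$, then $\mathfrak H$ contains every prior with a continuous density on the probability simplex.

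**Example (Gaussian process priors).** Let $\nu\in\mathcal P$ have $\Sigma_\nu\succ0$. Let $(e_i)$ be the trigonometric basis, ordered by frequency, of a cube whose interior contains $\mathcal X$. Put $\xi=\sum_i i^{-r}\xi_ie_i$, where $r>1$ and the $\xi_i$ are independent standard normal variables. The law of $T_\xi\nu$ is smooth.

### 2.4 Portfolio Classes

The worst-case results use one more assumption.

**Assumption 2.2 (Convex classes).** The set $\mathcal W$ is a union of nonempty compact convex classes $\mathcal W_1,\dots,\mathcal W_M$. Also, $U''<0$ on $J$ and $0\in\mathcal X$.

The size of the largest tie is
$$\sigma_*=\sup\big\{\|u_w-u_{w'}\|_{L^2(P)}:\ P\in\mathcal P,\ w,w'\in\mathcal A(P)\big\}.$$
We say that *ties occur* if $\sigma_*>0$. We set $a_n=\sqrt n$ if ties occur and $a_n=n$ otherwise.

## 3 Estimation Error and Expected Utility Regret

### 3.1 In-Sample and Out-of-Sample Utility

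Under a prior, $\mathbb E$ denotes expectation over $P$, the sample and any randomization. The average amount by which sample utility overstates expected utility has an exact expression.

**Proposition 3.1 (Gap identity).** For every smooth prior, every $n$ and every rule,
$$n\,\mathbb E[(\mathbb P_n-P)u_{\widetilde w_n}]=\mathbb E[\beta_P(u_{\widetilde w_n})].$$

### 3.2 Regret Decomposition

For $\mu\in\mathbb S^{-K}$, define the nonnegative convex function
$$D_P(\mu)=\max_{w\in\mathcal W}\{\mu(u_w-u_{w_P})-r_P(w)\}.$$
At $\mu=\mathbb P_n-P$, the maximum is attained by $\widehat w_n$. Hence
$$(\mathbb P_n-P)(u_{\widehat w_n}-u_{w_P})=r_P(\widehat w_n)+D_P(\mathbb P_n-P). \tag{3.1}$$
The mean of the last term is the optimism $\mathbb E_Pf(\mathbb P_n)-f(P)$. Proposition 3.1 thus gives the sum of regret and optimism. To separate them, we need a substitute for curvature, and the prior supplies one. Put
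$$\Psi_\gamma(P)=\max_{w\in\mathcal W}\{\gamma|w-w_P|-r_P(w)\}.$$

**Proposition 3.2 (Quadratic growth on average).** Let $H$ be smooth and $\lambda>0$. There is $C_\lambda$ such that $\int_{\mathcal P_\lambda}\Psi_\gamma\,dH\le C_\lambda\gamma^2$ for every $\gamma>0$. The oracle portfolio is unique $H$-almost surely.

### 3.3 Bounds over All Distributions

**Proposition 3.3 (Uniform rate).** Under Assumption 2.2, $\sup_{P\in\mathcal P}\mathcal R_n(P)\le C/a_n$.

Mixing a distribution with the zero return embeds a small-sample problem in a large-sample one. Let $\bar r=\max_{P,w}r_P(w)$.

**Lemma 3.4 (Rare returns).** If $0\in\mathcal X$, then for $1\le N\le n$ and $0<\varepsilon<1$,
$$N\mathcal V_N\le\frac{n\mathcal V_n}{1-\varepsilon}+\bar rNe^{-\varepsilon^2N/2}.$$

It follows that $\limsup_NN\mathcal V_N\le\liminf_nn\mathcal V_n$. Under Assumption 2.2 and without ties, the limit
$$\Gamma=\lim_{n\to\infty}n\mathcal V_n$$
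therefore exists, and it is finite by Proposition 3.3.

## 4 The Screened Rule

Assumption 2.2 holds in this section. The rule chooses between the empirical rule and a *reserve rule* $w_N^\circ$. This is any rule that satisfies
$$\sup_P\mathcal R_N(w^\circ,P)\le\mathcal V_N+N^{-2}.$$
One can be obtained from a finite linear program by rounding returns, portfolios and probabilities to sufficiently fine grids. The choice between the two rules depends on a preliminary sample size $k_n$ and a closed set $\mathcal D_n\subset\mathcal P$. We write $N_n=n-k_n$.

### 4.1 Screening When Ties Occur

Let $\mathcal E(\rho,\eta)$ be the closed set of $Q\in\mathcal P$ for which there are $w_0,w_1,w_2\in\mathcal W$ with
$$\max_ir_Q(w_i)\le\rho,\qquad \operatorname{Cov}_Q\big((u_{w_1}-u_{w_0},\,u_{w_2}-u_{w_0})^\top\big)\succeq\eta I_2.$$
At such a distribution, three nearly optimal payoffs form a nondegenerate triangle. Set
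$$k_n=\lceil n/\log n\rceil,\qquad \rho_n=\frac{(\log n)^2}{\sqrt n},\qquad \eta_n=\frac1{\log n},\qquad \mathcal D_n=\mathcal E(2\rho_n,\eta_n/2).$$

### 4.2 Screening without Ties

Let $\Pi_m$ be the Euclidean projection onto $\mathcal W_m$. Choose a continuous, concave, increasing function $\omega$ with $\omega(0)=0$ and $\omega(t)\ge t$ such that, for every $m$ and Lebesgue-almost every $y$,
$$\Pi_m(y+v)=\Pi_m(y)+\nabla\Pi_m(y)v+O(|v|\,\omega(|v|))\quad\text{as }v\to0. \tag{4.1}$$
Appendix E shows that such a function exists. For polyhedral classes, $\omega(t)=t$ works. Set
$$L_n=\omega(n^{-1/2})^{-1/8},\qquad k_n=\lceil n/L_n^2\rceil,\qquad \mathcal U_n=\{Q:N_n\mathcal R_{N_n}(Q)>\Gamma+1/L_n\}.$$
Let $\mathcal D_n$ consist of the distributions whose $\|\cdot\|$-distance from $\mathcal U_n$ is at most $L_n^2/\sqrt n$.

### 4.3 Statement of the Rule

In both cases $k_n/n\to0$. For the finitely many $n$ at which the construction does not give $1\le k_n<n$, use the empirical rule.

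**Algorithm 1 (Screened rule $w_n^\star$).**

1. Form the empirical distribution of the first $k_n$ returns.
2. If it lies in $\mathcal D_n$, apply the reserve rule to the other $N_n$ returns.
3. Otherwise, apply the empirical rule to the other $N_n$ returns.

No prior enters this construction. Let $\pi_n(P)$ be the probability of calling the reserve rule. Independence of the two subsamples gives
$$\mathcal R_n(w^\star,P)=\pi_n(P)\,\mathcal R_{N_n}(w^\circ,P)+(1-\pi_n(P))\,\mathcal R_{N_n}(P). \tag{4.2}$$

**Proposition 4.1 (Accuracy of the screen).** Under Assumption 2.2,
$$\limsup_{n\to\infty}\ a_n\sup_{P\in\mathcal P}\,(1-\pi_n(P))\big(\mathcal R_{N_n}(P)-\mathcal V_n\big)\le0. \tag{4.3}$$
Moreover, for every $H\in\mathfrak H$,
$$\frac n{a_n}\int\pi_n\,dH\longrightarrow0. \tag{4.4}$$

Appendices D and E prove the two cases. Since continuous functions on $\mathcal P$ are bounded, it suffices there to prove (4.4) for smooth priors.

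## 5 Minimax Optimality

### 5.1 Minimax Lower Bound

We call the problem *nontrivial* if no portfolio is optimal under every $P\in\mathcal P$.

**Proposition 5.1 (Lower bound for every rule).** Suppose that Assumption 2.2 holds. If ties occur, then $\liminf_n\sqrt n\,\mathcal V_n\ge\kappa\sigma_*$. If no tie occurs and the problem is nontrivial, then $\Gamma>0$.

Together with Proposition 3.3, this shows that $\mathcal V_n$ has exact order $1/a_n$ in every nontrivial problem.

### 5.2 Worst-Case Upper Bound and Optimality

**Theorem 5.2 (Minimax optimality over all distributions).** Under Assumptions 2.1 and 2.2,
$$a_n\Big(\sup_{P\in\mathcal P}\mathcal R_n(w^\star,P)-\mathcal V_n\Big)\longrightarrow0.$$
In every nontrivial problem, therefore, $\sup_P\mathcal R_n(w^\star,P)/\mathcal V_n\to1$.

*Proof.* Write $N=N_n$. By (4.2) and $\mathcal V_N\ge\mathcal V_n$,
$$\mathcal R_n(w^\star,P)-\mathcal V_n\le(\mathcal V_N+N^{-2}-\mathcal V_n)+(1-\pi_n(P))(\mathcal R_N(P)-\mathcal V_n).$$
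We have $N/n\to1$ and $a_n\mathcal V_n\le C$. Lemma 3.4 with $\varepsilon=n^{-1/4}$ then makes the first term $o(1/a_n)$. The second is controlled by (4.3). The reverse inequality holds by the definition of $\mathcal V_n$. ∎

### 5.3 Discussion

With two classes, the optimal payoffs cannot form a triangle, and screening is unnecessary if the classes can tie.

**Corollary 5.3 (Two classes).** Under Assumptions 2.1 and 2.2 with $M=2$ and $\sigma_*>0$,
$$\lim_n\sqrt n\,\mathcal V_n=\lim_n\sqrt n\sup_P\mathcal R_n(P)=\kappa\sigma_*.$$

The proof is in Appendix D.

## 6 Bayes Optimality

### 6.1 Bayes Constant

For a smooth prior, define
$$C_H=\frac12\int\beta_P(u_{w_P})\,dH(P). \tag{6.1}$$
For the Dirichlet process with mass $a$ and mean $P_0$, this is
$$C_H=\frac a2\int\big(Pu_{w_P}-P_0u_{w_P}\big)\,dH(P). \tag{6.2}$$

### 6.2 Matching Lower and Upper Bounds

The next theorem does not use Assumption 2.2.

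**Theorem 6.1 (Exact Bayes regret for every compact feasible set).** Suppose that Assumption 2.1 holds and $H$ is smooth.

(i) The Bayes value, the regret of the empirical rule, and the optimism have the same constant:
$$\lim_nn\mathcal V_n^H=\lim_nn\int\mathcal R_n(P)\,dH=\lim_nn\,\mathbb E[f(\mathbb P_n)-f(P)]=C_H.$$

(ii) Every sequence of rules with $\int\mathcal R_n(\widetilde w,P)\,dH\to0$ satisfies
$$n\int\mathcal R_n(\widetilde w,P)\,dH=C_H+n\,\mathbb E[r_{\mathbb P_n}(\widetilde w_n)]+o(1).$$

(iii) For any prior in $\mathfrak H$, smooth or not, the first two limits in (i) exist, are finite and agree. We denote their common value by $C_H$ as well.

### 6.3 Bayes Optimality of the Screened Rule

**Theorem 6.2 (Simultaneous optimality).** Under Assumptions 2.1 and 2.2, the asymptotically minimax rule of Theorem 5.2 satisfies, for every $H\in\mathfrak H$,
$$\lim_nn\int\mathcal R_n(w^\star,P)\,dH=\lim_nn\mathcal V_n^H=C_H.$$

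*Proof.* By (4.2) and Proposition 3.3,
$$n\mathcal V_n^H\le n\int\mathcal R_n(w^\star,P)\,dH\le n\int\mathcal R_{N_n}(P)\,dH+C\frac n{a_n}\int\pi_n\,dH.$$
Apply Theorem 6.1, $N_n/n\to1$ and (4.4). ∎

### 6.4 Discussion

Part (ii) of Theorem 6.1 gives the cost of any consistent modification of the empirical rule, such as shrinkage or robust optimization. Under a smooth prior, sample utility that is given up is lost out of sample one for one, up to $o(1/n)$.

Proposition 3.1 and (3.1) also give a bound at every sample size:
$$\int\mathcal R_n(P)\,dH\le\frac1n\int\max_{w\in\mathcal W}\beta_P(u_w)\,dH.$$
For a Dirichlet process, the right side is at most $a(\max_JU-\min_JU)/n$, whatever the number of assets and the investment restrictions.

## 7 Relationship to the Parametric Theory

With one class, Kato (2026) shows that the plug-in portfolio is asymptotically minimax and that the minimax constant is the supremum of the Bayes constants. Both properties fail without a model.

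**Example 7.1 (The empirical rule need not be minimax).** Let $\mathcal X=\{-1,0,1\}$, $\mathcal W=[-0.99,0.99]$ and $U(x_0+y)=y-y^2/2$. Suppose that the return is nonzero with probability $p$ and then has mean $\theta$. The projection of a number $y$ onto $\mathcal W$ has regret at most $p(y-\theta)^2/2$.

Let $B$ count the nonzero returns and let $S$ be their sum. The estimate $y=S/(B+1)$ has conditional mean squared error at most $1/(B+1)$. Also, $p\,\mathbb E[1/(B+1)]\le1/(n+1)$. Hence $\Gamma\le1/2$.

The empirical rule projects $S/B$. Take $\theta=0$ and $p=10/n$, and let $B'$ be Poisson with mean 10. For $j\ge1$ we have $1/j\ge1/(j+1)+1/((j+1)(j+2))$, so
$$\liminf_nn\sup_P\mathcal R_n(P)\ge5(0.99)^2\,\mathbb E[1/B';B'\ge1]\ge5(0.99)^2(0.11-2e^{-10})>0.53.$$

The next result shows that rare returns can raise the worst-case regret of every rule.

**Theorem 7.2 (No fixed prior need be nearly least favorable).** Let $U$ be infinitely differentiable near $x_0$, with $U'(x_0)>0>U''(x_0)$, and let $\varepsilon>0$. There are a dimension $K$, a finite set $\mathcal X\ni0$, a compact convex set $\mathcal W$ and a number $\bar c>0$ such that
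$$\lim_nn\mathcal R_n(P)\le\bar c\quad\text{for every }P\in\mathcal P,\qquad\text{whereas}\qquad\Gamma\ge(2-\varepsilon)\bar c.$$
In this problem, $\limsup_nn\mathcal V_n^H\le\bar c$ for every prior $H$ on $\mathcal P$.

## 8 Conclusion

Minimax and Bayes optimality remain compatible without a return model for bounded independent returns, a fixed number of assets, and the utilities and portfolio classes of Assumptions 2.1 and 2.2. Under a smooth prior, the Bayes constant is one expectation and is attained by maximizing sample utility on any compact feasible set. The worst case can require a different rule, but that rule is needed too rarely to affect any prior in $\mathfrak H$. A closed form for the general minimax constant and an efficient reserve rule remain open.

## A Sampling Errors and Smooth Priors

Let $Z_n=\sqrt n(\mathbb P_n-P)$. Let $G_P$ be the centered Gaussian element of the Hilbert space $\mathbb S^{-K}$ with $\operatorname{Var}(G_P\phi)=\operatorname{Var}_P(\phi)$.

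**Lemma A.1.** Uniformly in $n$ and $P$, both $\Pr(\|Z_n\|>t)$ and $\Pr(\|G_P\|>t)$ are at most $2e^{-ct^2}$. If $Q_n\to P$, then $Z_n$ under $Q_n$ can be coupled with $G_P$ so that $\mathbb E\|Z_n-G_P\|^2\to0$. With sampling under $P$ itself, this convergence is uniform over $P\in\mathcal P$.

*Proof.* A sum of $n$ independent centered Hilbert-space vectors, each of norm at most $b$, exceeds $r$ in norm with probability at most $2e^{-r^2/(2nb^2)}$ (Pinelis, 1994). This gives the tail bound for $Z_n$.

Let $p_j$ be the projection onto the first $j$ vectors of an orthonormal basis. The set $\{\delta_x:x\in\mathcal X\}$ is compact, so
$$\mathbb E\|(I-p_j)Z_n\|^2\le\sup_{x\in\mathcal X}\|(I-p_j)\delta_x\|^2\longrightarrow0\quad\text{as }j\to\infty.$$
The same bound holds for $G_{Q_n}$. By the finite-dimensional Lindeberg theorem and convergence of covariances, both $Z_n$ under $Q_n$ and $G_{Q_n}$ converge in law to $G_P$. The Gaussian limit inherits the tail bound. The tail bounds upgrade both convergences to the quadratic Wasserstein distance, which provides the couplings. Uniformity follows by taking convergent subsequences in the compact set $\mathcal P$. ∎

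**Lemma A.2.** If $H$ is smooth, $g\ge0$ is bounded and Borel, and $t_0>0$, then
$$\int g\,dH\le\int\Big(\int_0^{t_0}g(T_{\tau\phi}P)\,d\tau\Big)\big(t_0^{-1}+|\beta_P(\phi)|\big)\,dH.$$

*Proof.* For $0\le t\le t_0$, apply (2.1) to $t\phi$ to obtain
$$\int g\,dH\le\int g(T_{t\phi}P)\,dH+\int_0^{t_0}\!\!\int g(T_{\tau\phi}P)\,|\beta_P(\phi)|\,dH\,d\tau.$$
Average over $t\in[0,t_0]$. ∎

**Verification of the examples.** Under a Dirichlet process, $P$ almost surely has the same support as $P_0$, so $\Sigma_P\succ0$. For bounded $\phi$, the law of $T_{t\phi}P$ has density
$$\varrho_t(P)=e^{-taP_0\phi}(Pe^{-t\phi})^{-a}$$
relative to $H$. This is the normalized form of the quasi-invariance of the gamma process (Tsilevich, Vershik and Yor, 2001). For step functions it is a change of variables in the Dirichlet distribution, and uniform approximation gives the general case. Since $\partial_t\varrho_t=a\varrho_t\,(T_{-t\phi}P-P_0)\phi$, identity (2.1) holds with $\beta_P=a(P-P_0)$.

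For the Gaussian process, multiply $\phi$ by a cutoff supported inside the cube and equal to one on $\mathcal X$. Let $\phi_i$ be the resulting Fourier coefficients. Then $\sum_ii^{2q/K}\phi_i^2\le C\|\phi\|_{\mathbb S^q}^2$, and tilting by $\phi$ shifts $\xi_i$ by $i^r\phi_i$. The Cameron–Martin formula gives (2.1) with
$$\beta_P(\phi)=\mathbb E\Big[\sum_ii^r\phi_i\xi_i\,\Big|\,P\Big].$$
The norm of this score is square integrable when $q>K(r+1/2)$. Finally, $P$ is equivalent to $\nu$, so $\Sigma_P\succ0$.

## B Proofs of the Bayes Results

Let $H$ be smooth. A *multiplier* is a function $g(P)=G(P\phi_1,\dots,P\phi_k)$, where the $\phi_i$ are continuous and $G\ge0$ is continuously differentiable on $\mathbb R^k$. Its derivative along a tilt is $\dot g_P(\phi)=\sum_i\partial_iG\,\operatorname{Cov}_P(\phi_i,\phi)$. Put
$$\beta_P^g=g(P)\beta_P-\dot g_P,\qquad\Lambda(g)=\frac12\int\beta_P^g(u_{w_P})\,dH.$$
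The map $\Lambda$ is additive and $\Lambda(1)=C_H$. Since $G\ge0$, we have $\beta_P^g=0$ wherever $g(P)=0$.

### B.1 Proof of Proposition 3.1

We prove that, for every multiplier,
$$n\,\mathbb E[g(P)(\mathbb P_n-P)u_{\widetilde w_n}]=\mathbb E[\beta_P^g(u_{\widetilde w_n})]. \tag{B.1}$$
Let $S$ be a bounded statistic and put $g_1(P)=g(P)\mathbb E_PS$. The map $t\mapsto g_1(T_{t\phi}P)$ has a uniformly bounded derivative. At zero this derivative is
$$\dot g_P(\phi)\,\mathbb E_PS+ng(P)\,\mathbb E_P[S\,(\mathbb P_n-P)\phi].$$
Apply (2.1) to $g_1$ and $t\phi$, divide by $t$, and let $t\to0$. We obtain
$$\mathbb E\big[S\{ng(P)(\mathbb P_n-P)-\beta_P^g\}(\phi)\big]=0.$$
The expression in braces is an integrable element of the separable space $\mathbb S^{-q}$. Its conditional mean given the sample is therefore zero. Given the sample, $\widetilde w_n$ is independent of $P$. Pairing with the bounded element $u_{\widetilde w_n}\in\mathbb S^q$ proves (B.1). ∎

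### B.2 Proof of Proposition 3.2

For $s\in\mathbb R^K$, let $F_P(s)=f(e^{s^\top x}\cdot P)$. Since payoffs are nonnegative, $F_P$ is convex. It is Lipschitz on bounded sets, uniformly in $P$. For $0<t\le1$ and the coordinate vector $\mathbf e_j$, put
$$\Delta_j(P)=F_P(t\mathbf e_j)+F_P(-t\mathbf e_j)-2F_P(0)\ge0.$$
Write $F(\tau)=F_P(\tau\mathbf e_j)$. Homogeneity of $f$ gives
$$\Delta_j(T_{\tau x_j}P)=\frac{F(\tau+t)+F(\tau-t)-2F(\tau)}{Pe^{\tau x_j}}.$$
The integral of the numerator over $\tau\in[0,1]$ is
$$\int_1^{1+t}\{F(\tau)-F(\tau-t)\}\,d\tau-\int_0^t\{F(\tau)-F(\tau-t)\}\,d\tau\le Ct^2.$$
The denominator is bounded away from zero. Lemma A.2 therefore yields $\int\Delta_j\,dH\le Ct^2$.

Fix $P\in\mathcal P_\lambda$ and $v=w-w_P\ne0$, and take $s=tv/(\sqrt K|v|)$. This vector lies in the convex hull of the points $\pm t\mathbf e_j$. Convexity and $e^y\ge1+y$ give
$$\sum_j\Delta_j(P)\ge F_P(s)+F_P(-s)-2F_P(0)\ge-r_P(w)+P[s^\top x\,(u_w-u_{w_P})].$$
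By the mean value theorem, the last term is at least
$$\frac{t\,\min_JU'}{\sqrt K|v|}\,v^\top\Sigma_Pv\ge c\lambda t|v|.$$
Thus $\Psi_{c\lambda t}\le\sum_j\Delta_j$ on $\mathcal P_\lambda$, which proves the bound for $\gamma\le c\lambda$. For larger $\gamma$, use $\Psi_\gamma\le\gamma\operatorname{diam}\mathcal W$.

Finally, $\gamma\operatorname{diam}\mathcal A(P)\le2\Psi_\gamma(P)$. Integrate over $\mathcal P_\lambda$, divide by $\gamma$, and let $\gamma\to0$ and then $\lambda\to0$. This proves uniqueness. ∎

### B.3 Proof of Theorem 6.1

**Step 1: consistent rules have the same gap.** Suppose that $\mathbb E[g(P)r_P(\widetilde w_n)]\to0$. Uniqueness of the oracle and compactness imply that $\widetilde w_n\to w_P$ in probability on $\{g>0\}$. By (B.1) and dominated convergence,
$$n\,\mathbb E[g(P)(\mathbb P_n-P)u_{\widetilde w_n}]\longrightarrow2\Lambda(g). \tag{B.2}$$
This applies to the empirical rule, because (3.1) gives $r_P(\widehat w_n)\le C\|\mathbb P_n-P\|$.

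**Step 2: Gaussian replacement.** Suppose for now that $g$ vanishes outside some $\mathcal P_\lambda$. Put $t_n=n^{-1/2}$ and
$$\psi_n(\tau)=\int g\,\mathbb E_P[D_P(\tau t_nZ_n)]\,dH,\qquad\Theta(t)=\int g\,\mathbb E[D_P(tG_P)]\,dH.$$
We claim that, for every fixed $\tau>0$,
$$n\{\psi_n(\tau)-\Theta(\tau t_n)\}\longrightarrow0. \tag{B.3}$$

We have $0\le D_P(\mu)\le\Psi_{\ell\|\mu\|}(P)$. By convexity, $D_P$ is Lipschitz on the ball of radius $\rho$ with constant $\Psi_{2\ell\rho}(P)/\rho$. For each $P$, use the coupling of Lemma A.1, with $\mathbb E\|Z_n-G_P\|^2\le\varepsilon_n^2$ and $\varepsilon_n\to0$.

On the event that $k$ is the least positive integer bounding both $\|Z_n\|$ and $\|G_P\|$,
$$|D_P(\tau t_nZ_n)-D_P(\tau t_nG_P)|\le\|Z_n-G_P\|\,\Psi_{2\ell\tau t_nk}(P)/k.$$
By Cauchy–Schwarz and the tail bounds, the expectation of $\|Z_n-G_P\|$ on this event is at most $C\varepsilon_ne^{-ck^2}$. Sum over $k$, integrate over $P$, and apply Proposition 3.2. The absolute value of the left side of (B.3) is then at most $C\varepsilon_n\sum_kke^{-ck^2}$, which tends to zero.

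**Step 3: regret is half of the gap.** Evaluating the maximum that defines $D_P$ at $\widehat w_n$ gives
$$D_P(\tau t_nZ_n)\ge D_P(t_nZ_n)+(\tau-1)(\mathbb P_n-P)(u_{\widehat w_n}-u_{w_P}).$$
Since $\mathbb E_P[(\mathbb P_n-P)u_{w_P}]=0$, equations (B.2) and (B.3) imply
$$n\{\Theta(\tau t_n)-\Theta(t_n)\}\ge2(\tau-1)\Lambda(g)+o(1).$$

The function $\Theta$ is convex and continuous, with $\Theta(0)=0$. If $\Theta'$ is its right derivative, the left side is at most $(\tau-1)\Theta'(\tau t_n)/t_n$. Hence
$$\liminf_n\frac{\Theta'(\tau t_n)}{t_n}\ge2\Lambda(g)\quad\text{for }\tau>1,\qquad\limsup_n\frac{\Theta'(\tau t_n)}{t_n}\le2\Lambda(g)\quad\text{for }\tau<1.$$
Now $\Theta'$ is monotone and $t_{n+1}/t_n\to1$. Letting $\tau\to1$ shows that $\Theta'(t)/t\to2\Lambda(g)$ as $t\downarrow0$. Integration gives $\Theta(t)/t^2\to\Lambda(g)$.

By (B.3), $n\psi_n(1)\to\Lambda(g)$. Subtracting this from (B.2) and using (3.1), we obtain
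$$n\int g\,\mathcal R_n(P)\,dH\longrightarrow\Lambda(g). \tag{B.4}$$

**Step 4: nearly singular distributions.** Let $g$ be any multiplier. Choose a smooth $\chi$ with values in $[0,1]$, equal to one on $(-\infty,1]$ and to zero on $[2,\infty)$. Put
$$\chi_k(P)=\chi(-k^{-1}\log\det\Sigma_P),$$
with value zero at singular matrices. Both $g\chi_k$ and $g(1-\chi_k)$ are multipliers. The first vanishes outside some $\mathcal P_\lambda$, so it satisfies (B.4).

The inequalities
$$e^{-2\|\phi\|_\infty}\Sigma_P\preceq\Sigma_{T_\phi P}\preceq e^{2\|\phi\|_\infty}\Sigma_P$$
give $|\dot\chi_k(\phi)|\le C\|\phi\|_\infty/k$. Also, $\chi_k\to1$ almost surely. Hence $\Lambda(g(1-\chi_k))\to0$. By (3.1) and (B.2),
$$0\le\limsup_nn\int g(1-\chi_k)\,\mathcal R_n(P)\,dH\le2\Lambda(g(1-\chi_k)).$$
Letting $k\to\infty$ proves (B.4) for every multiplier.

**Step 5: arbitrary rules.** For any rule,
$$r_P(\widetilde w_n)=r_P(\widehat w_n)+r_{\mathbb P_n}(\widetilde w_n)+(\mathbb P_n-P)(u_{\widetilde w_n}-u_{\widehat w_n}).$$
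If $\mathbb E[g\,r_P(\widetilde w_n)]\to0$, then (B.2) and (B.4) give
$$n\int g\,\mathcal R_n(\widetilde w,P)\,dH=\Lambda(g)+n\,\mathbb E[g\,r_{\mathbb P_n}(\widetilde w_n)]+o(1).$$
The condition holds along any subsequence on which the left side is bounded. Thus every sequence of rules satisfies
$$\liminf_nn\int g\,\mathcal R_n(\widetilde w,P)\,dH\ge\Lambda(g). \tag{B.5}$$
Taking $g=1$ proves (ii) and the first two limits in (i). The third follows from (3.1), (B.2) and (B.4).

**Step 6: continuous densities.** Let $h\ge0$ be continuous on $\mathcal P$. By Stone–Weierstrass, some polynomial $p$ in finitely many integrals $P\phi_i$ is uniformly within $\varepsilon$ of $h$. Choose a $C^1$ function $\vartheta$ with $(y-2\varepsilon)_+\le\vartheta(y)\le(y-\varepsilon)_+$. The multiplier $g=\vartheta(p)$ satisfies
$$g\le h\le g+3\varepsilon.$$
For the prior $h\cdot H$, equations (B.4) and (B.5) place all limit points of both sequences in (iii) in $[\Lambda(g),\Lambda(g)+3\varepsilon C_H]$. Let $\varepsilon\to0$. ∎

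## C Proofs of the Uniform Bounds

Suppose that Assumption 2.2 holds. Let $v$ and $v'$ maximize over the same class under finite positive measures $\mu$ and $\mu'$, respectively. Strong concavity and optimality give
$$c\,\mu[((v-v')^\top x)^2]\le\mu(u_v-u_{v'})\le(\mu-\mu')(u_v-u_{v'}). \tag{C.1}$$
The first term is comparable to $\|u_v-u_{v'}\|_{L^2(\mu)}^2$. In particular, each class has a unique optimal payoff in $L^2(\mu)$.

### C.1 Proof of Proposition 3.3

The bound $C/\sqrt n$ follows from (3.1) and Lemma A.1. Suppose now that $\sigma_*=0$. We first show that, for all $P$ and $w$,
$$P(u_w-u_{w_P})^2\le Cr_P(w). \tag{C.2}$$

Put $\phi=u_w-u_{w_P}$ and $P_t=(1+t\phi)\cdot P$ for $0\le t\le t_0$. Here $t_0$ is chosen, independently of $P$ and $w$, so that $t_0\|\phi\|_\infty\le1/2$. Write $\|\cdot\|_2$ for the norm of $L^2(P)$. By (C.1), the optimal payoff $y_m(t)$ of class $m$ under $P_t$ is Lipschitz in $t$ with constant $C\|\phi\|_2$.

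Since $\sigma_*=0$, the overall optimal payoff $y(t)$ is unique, and compactness makes it continuous. For $t'$ close to $t$, it follows that $y(t')=y_m(t')$ for some $m$ with $y_m(t)=y(t)$. Thus $y$ has the same Lipschitz constant. The inequalities $P_tu_w\le P_ty(t)$ and $Py(t)\le f(P)$ now give
$$t\|\phi\|_2^2-r_P(w)\le tP[\phi\,(y(t)-y(0))]\le Ct^2\|\phi\|_2^2.$$
A small fixed $t$ proves (C.2).

Next fix a class $m$. Let $\widehat v_m$ be its lexicographically smallest empirical maximizer, and let $\widehat v_m^{(i)}$ be the corresponding maximizer without observation $i$. Put
$$A=\sum_jR_jR_j^\top,\qquad h_i=R_i^\top A^+R_i,\qquad d_i=\widehat v_m-\widehat v_m^{(i)},$$
where $A^+$ is the pseudoinverse. By (C.1),
$$c\,d_i^\top Ad_i\le u_{\widehat v_m}(R_i)-u_{\widehat v_m^{(i)}}(R_i)\le C|d_i^\top R_i|\le C(h_i\,d_i^\top Ad_i)^{1/2}.$$
The utility difference is therefore at most $Ch_i$, and $\sum_ih_i\le K$.

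Average over $i$ and take expectations. The within-class optimism at sample size $n$ plus the within-class expected regret at size $n-1$ is at most $CK/n$. Both terms are nonnegative, and the bound holds for every $n$. With $y_m=y_m(0)$, it follows that
$$e_m=(\mathbb P_n-P)(u_{\widehat v_m}-y_m)\ge0\qquad\text{satisfies}\qquad\mathbb E_Pe_m\le C/n.$$

Put $\Delta_m=f(P)-Py_m$ and $Y_m=(\mathbb P_n-P)(y_m-u_{w_P})$. If $\widehat w_n\in\mathcal W_m$, then $\widehat w_n=\widehat v_m$, and (3.1) gives $\Delta_m\le r_P(\widehat w_n)\le e_m+Y_m$. Consequently,
$$r_P(\widehat w_n)\le\sum_m\{2e_m+(2Y_m-\Delta_m)_+\}\le\sum_m\{2e_m+Y_m^2/\Delta_m\},$$
where $0/0=0$. By (C.2), $\mathbb E_PY_m^2\le C\Delta_m/n$. This proves the bound $C/n$. ∎

### C.2 Proof of Lemma 3.4

Let $p=(1-\varepsilon)N/n$ and $P=(1-p)\delta_0+pQ$. Since $u_w(0)$ does not depend on $w$, we have $r_P=p\,r_Q$.

From $N$ draws from $Q$, we can simulate $n$ draws from $P$ unless a binomial variable with parameters $(n,p)$ exceeds $N$. Chernoff's bound gives this event probability at most $e^{-\varepsilon^2N/2}$. Applying any $n$-sample rule to the simulated sample yields
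$$\mathcal V_N\le\mathcal V_n/p+\bar re^{-\varepsilon^2N/2}.$$
Multiply by $N$. ∎

### C.3 Proof of Proposition 5.1

Take $w,w'\in\mathcal A(P)$ with $\sigma=\|u_w-u_{w'}\|_{L^2(P)}>0$. The function $\phi=(u_w-u_{w'})/\sigma$ has mean zero and variance one. For fixed $t>0$ and large $n$, let $P_\pm=(1\pm t\phi/\sqrt n)\cdot P$. Every $v\in\mathcal W$ satisfies
$$r_{P_+}(v)+r_{P_-}(v)\ge P_+u_w+P_-u_{w'}-2Pu_v\ge t\sigma/\sqrt n.$$
Hence
$$\sqrt n\,\mathcal V_n\ge\frac{t\sigma}2\int\min(dP_+^{\otimes n},dP_-^{\otimes n}).$$
Under $P_\pm$, the log likelihood ratio of $P_+^{\otimes n}$ to $P_-^{\otimes n}$ converges to $N(\pm2t^2,4t^2)$. The integral therefore tends to $2\Phi(-t)$. Take suprema over $t$ and over ties.

For the second claim, take $P=(1-1/n)\delta_0+Q/n$. With probability $(1-1/n)^n$, no observation is drawn from $Q$. Thus $n\mathcal V_n\ge(1-1/n)^n\mathcal V_0$, where $\mathcal V_0$ is the minimax value without data. If $\mathcal V_0=0$, compactness gives a distribution on $\mathcal W$ with zero regret under every $Q$. Every point of its support is then optimal under every $Q$, so the problem is trivial. ∎

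## D The Screen When Ties Occur

We first show that the empirical rule is safe when the nearly optimal payoffs are collinear.

**Lemma D.1.** Let $N_j\to\infty$, $Q_j\to P$, $\rho_j\to0$ and $\sqrt{N_j}\rho_j\to\infty$. Suppose that the sets $A_j=\{w:r_{Q_j}(w)\le\rho_j\}$ converge in Hausdorff distance to a set $A$ whose payoffs lie on a line in $L^2(P)$. Then
$$\limsup_j\sqrt{N_j}\,\mathcal R_{N_j}(Q_j)\le\kappa\sigma_*.$$

*Proof.* We have $A\subset\mathcal A(P)$. Fix $w_0\in A$. By collinearity and continuity, almost surely
$$G_Pu_w=G_Pu_{w_0}+\alpha(w)\xi\quad\text{for all }w\in A.$$
Here $\xi$ is standard normal, and the deterministic numbers $\alpha(w)$ lie in an interval of length at most $\sigma_*$. Extend $\alpha$ to $A_j$ by using a nearest point of $A$. Under the coupling of Lemma A.1,
$$\sup_{w\in A_j}|Z_{N_j}u_w-G_Pu_{w_0}-\alpha(w)\xi|\le e_j,\qquad\text{where }\mathbb Ee_j\to0.$$

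Define the convex function
$$g_j(y)=\sup_{w\in A_j}\{\alpha(w)y-\sqrt{N_j}\,r_{Q_j}(w)\},$$
which satisfies $g_j(0)=0$. Let $\widehat w$ be the empirical portfolio, put $\Delta=\sqrt{N_j}\,r_{Q_j}(\widehat w)$, and fix $\tau>1$. On $\{\widehat w\in A_j\}$, empirical optimality and the definition of $g_j$ give
$$\alpha(\widehat w)\xi-\Delta\ge g_j(\xi)-2e_j,\qquad\alpha(\widehat w)\tau\xi-\Delta\le g_j(\tau\xi).$$
Eliminating $\alpha(\widehat w)$ yields
$$(\tau-1)\Delta\le g_j(\tau\xi)-\tau g_j(\xi)+2\tau e_j.$$

Up to a linear function, $g_j$ is a mixture of functions $(\pm y-b)_+$ with $b\ge0$ and total mass at most $\sigma_*$. For each of them,
$$0\le(\pm\tau y-b)_+-\tau(\pm y-b)_+\le(\tau-1)\,b\,\mathbf 1\{\pm\tau y>b\}.$$
Since $b\Phi(-b/\tau)\le\tau\kappa$, we obtain $\mathbb E[\Delta;\widehat w\in A_j]\le\tau\kappa\sigma_*+o(1)$.

On the complement, $\sqrt{N_j}\rho_j<\Delta\le C\|Z_{N_j}\|$. Its contribution vanishes by the tail bound. Let $\tau\downarrow1$. ∎

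Corollary 5.3 follows by taking convergent subsequences of nearly worst-case distributions. With two classes there are at most two optimal payoffs, so Lemma D.1 applies. Proposition 5.1 gives the matching lower bound.

We next show that triangles have small prior probability.

**Lemma D.2.** If $H$ is smooth, then $H(\mathcal E(\rho,\eta))\le C\eta^{-3K-3}\rho^{3/2}$ for all $\rho>0$ and $0<\eta\le1$.

*Proof.* Let $\varepsilon_0>0$ be a small constant. Cover $\mathcal W$ by $O(\eta^{-K})$ compact subsets of diameter at most $\varepsilon_0\eta$. For a triple of these pieces, choose representatives $v_0,v_1,v_2$, and let $f_i(P)$ be the maximum of $Pu_w$ over piece $i$. Put
$$\psi=(u_{v_1}-u_{v_0},\,u_{v_2}-u_{v_0})^\top,\qquad d=(f_1-f_0,\,f_2-f_0)^\top.$$
For small $\varepsilon_0$, the set $\mathcal E(\rho,\eta)$ is covered by the $O(\eta^{-3K})$ sets
$$\mathcal E'=\{P:|d(P)|\le2\rho,\ \operatorname{Cov}_P\psi\succeq\eta I_2/2\}.$$

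For $s\in\mathbb R^2$, write $T_s=T_{s^\top\psi}$. If $|s|\le\varepsilon_0\eta$, then
$$f_i(T_sP)-f_i(P)=(T_sP-P)u_{v_i}+O(\varepsilon_0\eta|s|),$$
and therefore
$$d(T_sP)-d(P)=\operatorname{Cov}_P(\psi)s+O(\varepsilon_0\eta|s|).$$
The implied constants do not depend on $\varepsilon_0$. For small $\varepsilon_0$ and $P\in\mathcal E'$, this vector has norm at least $\eta|s|/4$. If also $T_sP\in\mathcal E'$, then $|s|\le b$, where $b=16\rho/\eta$.

Put $t_0=\varepsilon_0\eta/2$. By the group property, for every $P$ the set $\{s\in[0,t_0]^2:T_sP\in\mathcal E'\}$ has diameter at most $b$. Thus the function
$$F(P)=\int_0^{t_0}\mathbf 1_{\mathcal E'}(T_{(t,0)}P)\,dt$$
satisfies $F\le b$ and $\int_0^{t_0}F(T_{(0,t)}P)\,dt\le b^2$.

Let $B=t_0^{-1}+|\beta_P(\psi_1)|+|\beta_P(\psi_2)|$, so that $\|B\|_{L^2(H)}\le C/\eta$. Two applications of Lemma A.2 give
$$H(\mathcal E')\le\int FB\,dH,\qquad\int F\,dH\le b^2\int B\,dH.$$
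By Cauchy–Schwarz and $F^2\le bF$,
$$H(\mathcal E')\le\big(b\,\|B\|_{L^2(H)}\big)^{3/2}\le C\rho^{3/2}\eta^{-3}.$$
Sum over the triples. ∎

**Proof of Proposition 4.1 when ties occur.** Regrets and the covariances that define $\mathcal E$ are Lipschitz in the distribution for $\|\cdot\|$, uniformly over portfolios. Take $c$ small and $n$ large. On the event $\|\mathbb P_{k_n}-P\|\le c\rho_n$,
$$P\in\mathcal E(\rho_n,\eta_n)\ \Longrightarrow\ \mathbb P_{k_n}\in\mathcal D_n\ \Longrightarrow\ P\in\mathcal E(3\rho_n,\eta_n/4).$$
By Lemma A.1, this event fails with probability at most $2e^{-c'(\log n)^3}$ for some $c'>0$.

The first implication proves (4.3) over $\mathcal E(\rho_n,\eta_n)$. Now take any $Q_n\notin\mathcal E(\rho_n,\eta_n)$. Pass to a subsequence along which $Q_n$ and the sets $\{r_{Q_n}\le\rho_n\}$ converge. The limiting payoffs are collinear. Otherwise three of them would have a positive definite covariance matrix of differences, and $\eta_n\to0$ would put $Q_n$ in $\mathcal E(\rho_n,\eta_n)$. Lemma D.1 and Proposition 5.1 give
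$$\limsup_n\sqrt n\,\mathcal R_{N_n}(Q_n)\le\kappa\sigma_*\le\liminf_n\sqrt n\,\mathcal V_n.$$
This completes the proof of (4.3).

The second implication and Lemma D.2 give
$$\sqrt n\int\pi_n\,dH\le C(\log n)^{3K+6}n^{-1/4}+o(1)\longrightarrow0,$$
which is (4.4). ∎

## E The Screen without Ties

In this appendix, Assumption 2.2 holds, $\sigma_*=0$, and $\nabla$ applied to a payoff differentiates in $w$.

**Existence of $\omega$.** By Rademacher's theorem, for almost every $y$ the quantity
$$e_y(t)=\max_m\sup_{0<|v|\le t}\frac{|\Pi_m(y+v)-\Pi_m(y)-\nabla\Pi_m(y)v|}{|v|}$$
tends to zero with $t$. Choose $t_j\downarrow0$ such that $\{y:|y|\le j,\ e_y(t_j)>2^{-j}\}$ has measure at most $2^{-j}$. By Borel–Cantelli, almost every $y$ satisfies $e_y(t_j)\le2^{-j}$ for all large $j$.

Consider the function equal to $2^{-j}$ on $(t_{j+1},t_j]$, to zero at zero, and to one beyond $t_1$. Its least concave majorant, plus $t$, is a valid $\omega$. Concavity gives $\omega(bt)\le(1+b)\omega(t)$ for all $b\ge0$.

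Call $P$ *regular* if $\Sigma_P\succ0$ and there is a matrix $S$ such that, over $Q\in\mathcal P$ and with $\rho=\|Q-P\|$,
$$w_Q-w_P=S\,(Q-P)\nabla u_{w_P}+O(\rho\,\omega(\rho)). \tag{E.1}$$
The implied constant may depend on $P$. By compactness of $\mathcal W$, it is enough to check (E.1) for small $\rho$.

**Lemma E.1.** Under every smooth prior, almost every $P$ is regular.

*Proof.* **One class.** Let $\mu$ be a finite positive measure with $\mu[xx^\top]\succ0$. Let $v_m(\mu)$ be its optimizer in class $m$, and put
$$y_m(\mu)=v_m(\mu)+\mu\nabla u_{v_m(\mu)}.$$
The first-order condition reads $v_m=\Pi_m(y_m)$. By (C.1), $v_m$ is locally Lipschitz for $\|\cdot\|$.

Suppose that (4.1) holds at $y_m(\mu)$, with derivative $A$. A projection is the nonexpansive gradient of a convex function, so $A$ is symmetric and $0\preceq A\preceq I$. Put $B=-\mu\nabla^2u_{v_m(\mu)}\succ0$. For a positive measure $\mu'$ at small distance $\rho$ from $\mu$, let
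$$d=v_m(\mu')-v_m(\mu),\qquad z=(\mu'-\mu)\nabla u_{v_m(\mu)}.$$
Then $y_m(\mu')-y_m(\mu)=(I-B)d+z+O(\rho^2)$. Hence
$$(I-A+AB)d=Az+O(\rho\,\omega(\rho)).$$

The matrix on the left is invertible. Indeed, if its transpose annihilates $v$, taking the inner product with $Av$ gives
$$v^\top A(I-A)v+(Av)^\top BAv=0.$$
This forces $Av=0$ and then $v=0$. Thus, for some matrix $S_m$,
$$d=S_mz+O(\rho\,\omega(\rho)). \tag{E.2}$$

**Linear tilts.** Fix $P$ with $\Sigma_P\succ0$, and put $\mu_s=e^{s^\top x}\cdot P$. On a bounded ball of $s$, the map
$$(s,w)\mapsto\mu_s\nabla u_w=P[e^{s^\top x}U'(x_0+w^\top x)\,x]$$
is strongly monotone in $s$ and Lipschitz in $w$. At $w=v_m(\mu_s)$, its value is $y-\Pi_m(y)$ and $w=\Pi_m(y)$, where $y=y_m(\mu_s)$. Therefore
$$|s-s'|\le C\,|y_m(\mu_s)-y_m(\mu_{s'})|$$
on that ball, with $C$ depending on $P$ and the ball. Preimages of null sets under $s\mapsto y_m(\mu_s)$ are consequently null. So (E.2) holds at $\mu_s$ for every $m$ and almost every $s$.

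At such an $s$, the Jacobian of $s\mapsto v_m(\mu_s)$ is $S_m\,\mu_s[\nabla u_{v_m}x^\top]$, and the second factor is positive definite. Two locally Lipschitz maps have equal Jacobians almost everywhere on the set where they coincide. For almost every $s$, classes with the same optimizer therefore have the same $S_m$.

Since $\sigma_*=0$, all classes that are optimal under $\mu_s$ have the same optimizer. Only these classes can be optimal under nearby measures. After rescaling by the mass of $\mu_s$, (E.2) shows that $T_{s^\top x}P$ is regular for almost every $s$.

**The prior.** For each $j$, the set of $P\in\mathcal P_{1/j}$ satisfying (E.1), with both the norm of $S$ and the implied constant at most $j$, is closed. Hence the set $\mathcal N$ of nonregular distributions is Borel.

By Fubini's theorem, $H(T_{s^\top x}^{-1}\mathcal N)=0$ for almost every $s$. By (2.1),
$$|H(T_{s^\top x}^{-1}\mathcal N)-H(\mathcal N)|\le C|s|.$$
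Therefore $H(\mathcal N)=0$. ∎

**Lemma E.2.** If $P$ is regular, there are numbers $c(P)$ and $C_P$ such that
$$|N\mathcal R_N(Q)-c(P)|\le C_P\,b^3\,\omega(N^{-1/2})$$
whenever $b\ge1$ and $\|Q-P\|\le b/\sqrt N$. Under every smooth prior, $c(P)\le\Gamma$ almost surely.

*Proof.* Let $Q$ and $Q'$ be within distance $\rho$ of $P$, and put $Q_\tau=Q'+\tau(Q-Q')$. The convex function $\tau\mapsto f(Q_\tau)$ has subgradient $(Q-Q')u_{w_{Q_\tau}}$. With $z=(Q-Q')\nabla u_{w_P}$, equation (E.1) and a Taylor expansion in $\mathbb S^K$ give
$$r_Q(w_{Q'})=\int_0^1(Q-Q')(u_{w_{Q_\tau}}-u_{w_{Q'}})\,d\tau=\tfrac12z^\top Sz+O(\rho^2\omega(\rho)).$$

Let $Q'$ be the empirical distribution of $N$ draws from $Q$, and take $\rho=(b+\|Z_N\|)/\sqrt N$. After multiplication by $N$, the mean of the leading term is
$$\tfrac12\operatorname{tr}(S\operatorname{Cov}_Q\nabla u_{w_P})=c(P)+O(b/\sqrt N),\qquad c(P)=\tfrac12\operatorname{tr}(S\operatorname{Cov}_P\nabla u_{w_P}).$$
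By concavity of $\omega$ and Lemma A.1, the normalized remainder has mean $O(b^3\omega(N^{-1/2}))$. Since $\omega(t)\ge t$, the first claim follows.

In particular, $c(P)=\lim_NN\mathcal R_N(P)$ is measurable, and it is bounded by Proposition 3.3. For every multiplier $g$, apply (B.4), and then apply (B.5) to the reserve rule. This gives
$$\int g(P)c(P)\,dH=\Lambda(g)\le\Gamma\int g\,dH.$$
By Step 6 of Appendix B.3, multipliers approximate every nonnegative continuous function uniformly. Hence $c(P)\le\Gamma$ almost surely. ∎

**Proof of Proposition 4.1 without ties.** We have $L_n\to\infty$ and $\sqrt{k_n}\,L_n^2/\sqrt n\ge L_n$. Therefore
$$\sup_P\Pr\nolimits_P\big(\|\mathbb P_{k_n}-P\|>L_n^2/\sqrt n\big)\le2e^{-cL_n^2}\longrightarrow0. \tag{E.3}$$
On $\mathcal U_n$, this bounds $1-\pi_n(P)$, while $n\mathcal R_{N_n}(P)\le C$. Outside $\mathcal U_n$, we have $n\mathcal R_{N_n}(P)\le\Gamma+o(1)$ uniformly. Since $n\mathcal V_n\to\Gamma$, (4.3) follows.

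Now let $P$ be regular with $c(P)\le\Gamma$. Note that $\omega(N_n^{-1/2})\le CL_n^{-8}$ for large $n$. If $\|Q-P\|\le3L_n^2/\sqrt n$, Lemma E.2 with $b=3L_n^2$ gives
$$N_n\mathcal R_{N_n}(Q)\le\Gamma+O(L_n^{-2})\le\Gamma+1/L_n$$
for all sufficiently large $n$, depending on $P$. Thus $P$ is eventually at distance at least $3L_n^2/\sqrt n$ from $\mathcal U_n$, and (E.3) gives $\pi_n(P)\to0$.

By Lemmas E.1 and E.2, this holds almost surely under every smooth prior. Bounded convergence proves (4.4). ∎

## F Proof of Theorem 7.2

Fix a small $\epsilon>0$. For a probability vector $p\in\mathbb R^d$, write $\operatorname{Ent}(p)=-\sum_ip_i\log p_i$.

**A Gaussian problem.** Observe $Y\sim N(\mu,I_d)$, choose $p$, and receive $p^\top\mu+\operatorname{Ent}(p)/\theta$. The oracle value is
$$F(\mu)=\theta^{-1}\log\sum_ie^{\theta\mu_i}.$$
Fix $v>0$, and put
$$b=\theta(1+v),\qquad d=\lceil\exp(\theta b/2+2\theta^{3/2})\rceil.$$
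Draw $\mu=\xi+b\,\mathbf e_I$, where $\xi\sim N(0,vI_d)$ and the index $I$ is independent and uniform. Then $\mathbb EF(\mu)\ge\mathbb E\mu_I=b$.

The vector $\mathbb E[\xi\mid Y,I]$ has law $N(0,v^2(1+v)^{-1}I_d)$. For any rule $p$, conditioning and Jensen's inequality give
$$\mathbb E[p^\top\xi+\operatorname{Ent}(p)/\theta]\le\mathbb EF(\mathbb E[\xi\mid Y,I])\le\frac{\log d}\theta+\frac{\theta v^2}{2(1+v)}.$$

It remains to bound $b\,\mathbb Ep_I$. Given $I=i$, the density of $Y$ relative to $N(0,(1+v)I_d)$ is $\lambda_i=e^{\theta Y_i-\theta b/2}$. Put $A=\exp(\theta b/2+\theta^{3/2})$. Changing measure and using $\sum_ip_i=1$, we obtain
$$\mathbb Ep_I\le A/d+\Pr(\lambda_I>A).$$
Since $\log\lambda_I\sim N(\theta b/2,\theta b)$, both terms vanish as $\theta\to\infty$.

The Bayes regret is therefore at least
$$\theta\Big(\frac{1+2v}{2+2v}-o(1)\Big).$$
Choose $v$ and then $\theta$ so that it exceeds $(1-\epsilon)\theta$. This fixes $d$.

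**A finite-sample problem.** Observe $N$ copies of $z\in\{-1,1\}^d$, and let the payoff of $p$ be
$$p^\top z+\operatorname{Ent}(p)/\eta,\qquad\eta=\theta\sqrt N.$$
If the coordinates are independent with means $\mu/\sqrt N$, then $\sqrt N$ times regret equals the regret of the Gaussian problem. These experiments converge to $N(\mu,I_d)$.

For a compact action space and a continuous nonnegative loss, the asymptotic minimax theorem bounds the limit inferior of the minimax values below by the minimax value of the limit experiment (Le Cam, 1986). Hence $N$ times the minimax regret exceeds $(1-\epsilon)\eta$ for all large $N$. Fix such an $N$, large enough that regret is at most three and $4Ne^{-\epsilon^2N/2}\le\epsilon\eta$.

**The portfolio problem.** Take $K=d+1$ and, for small $t>0$,
$$\mathcal X=\{0\}\cup\{(z,1):z\in\{-1,1\}^d\},\qquad\mathcal W=\{t(p,y):0\le y\le\operatorname{Ent}(p)/\eta\},$$
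where $p$ ranges over probability vectors. The set $\mathcal W$ is compact and convex. For small $t$, Assumptions 2.1 and 2.2 hold with $M=1$, so no tie occurs.

Subtract $U(x_0)$ from utility and divide by $tU'(x_0)$. This does not change ratios of regrets. Raising $y$ to its upper bound never lowers utility, and it strictly raises utility at every nonzero return. For these portfolios, the payoffs at nonzero returns converge as $t\to0$ to those of the finite-sample problem. The convergence is uniform, and it includes all derivatives in $p$ on compact subsets of the open simplex.

For small $t$, therefore, $N\mathcal V_N>(1-\epsilon)\eta$ and $\bar r\le4$. Lemma 3.4 yields
$$\Gamma\ge(1-\epsilon)(1-2\epsilon)\eta.$$

**Pointwise regret.** Let $Q$ be supported on the nonzero returns. In the limit $t=0$, the optimizer is $p_i\propto e^{\eta Qz_i}$. It ranges over a compact subset of the open simplex, and the inverse of the negative Hessian on the tangent space is $\eta(\operatorname{diag}p-pp^\top)$.

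For small $t$, the implicit function theorem makes the optimizer a smooth function of $Q$. A second-order expansion then gives $n\mathcal R_n(Q)\to c_t(Q)$. As $t\to0$, uniformly in $Q$,
$$c_t(Q)\longrightarrow\frac\eta2\operatorname{tr}\big[(\operatorname{diag}p-pp^\top)\operatorname{Cov}_Qz\big]\le\frac\eta2.$$
Fix $t$ so small that $c_t\le\bar c$, where $\bar c=(1+\epsilon)\eta/2$.

Every $P\ne\delta_0$ has the form $(1-\pi)\delta_0+\pi Q$ with $\pi>0$. Let $B$ be the binomial number of nonzero returns. Then
$$n\mathcal R_n(P)=n\pi\,\mathbb E[\mathcal R_B(Q)]\longrightarrow c_t(Q),$$
because $B/(n\pi)$ concentrates at one exponentially fast. At $\delta_0$, regret is zero. Thus $\lim_nn\mathcal R_n(P)\le\bar c$ for every $P$, while
$$\Gamma/\bar c\ge\frac{2(1-\epsilon)(1-2\epsilon)}{1+\epsilon}.$$
Choose $\epsilon$ so that this ratio is at least $2-\varepsilon$. The statement about priors follows from Proposition 3.3 and bounded convergence. ∎
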